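# Last-Iterate Rates of Multi-Parameter Projection Methods with and without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the residual at the last iterate of line-search projection methods for solvable monotone and $L$-Lipschitz variational inequalities in a Hilbert space. These methods belong to the hybrid proximal extragradient class. For this class, with relative tolerance $\mu\in(0,1)$ and stepsizes bounded above and away from zero, we prove that the worst-case last-iterate residual has exact order $n^{-(1-\mu^2)/2}$. Thus the classical best-iterate order $n^{-1/2}$ fails at the last iterate for every positive tolerance. A loss also occurs for the concrete methods. If the trial stepsize exceeds $1/L$, then on $\ell^2$ the line-search extragradient method and the projection and contraction method can both miss the order $n^{-1/2}$ by a power of $n$. Regularization more than repairs this loss. The multi-parameter method of Hieu, Muu and Quy, with regularization parameters $(n+1)^{-p}$ and $0<p\le 2/3$, has last-iterate residual $O(n^{-p})$. With suitable parameters of order $1/n$, it still converges strongly and attains the optimal order $1/n$ in root mean square.

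**Keywords:** variational inequality, projection and contraction method, line search, last iterate, relative error, regularization.

**AMS Subject Classification:** 65K15; 47H05; 47J25.

## 1 Introduction

Consider a monotone and $L$-Lipschitz operator $\mathcal A$ on a real Hilbert space $\mathcal H$, and a nonempty closed convex set $\Omega\subset\mathcal H$. We study the variational inequality problem

$$\text{find } u^*\in\Omega \text{ with } \langle \mathcal Au^*,u-u^*\rangle\ge0\quad\text{for all }u\in\Omega, \tag{VIP}$$

whose solution set $VI(\mathcal A,\Omega)$ is assumed nonempty. The quality of a point $v\in\Omega$ is measured by

$$R(v)=\operatorname{dist}\big(0,\mathcal Av+\mathcal N_\Omega(v)\big),$$

where $\mathcal N_\Omega$ is the normal cone. This residual dominates $\|v-P_\Omega(v-\mathcal Av)\|$, and it equals $\|\mathcal Av\|$ when $\Omega=\mathcal H$.

Many methods for (VIP) consist of a prediction and a correction,

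$$v_n=P_\Omega(u_n-\lambda_n\mathcal Au_n),\qquad u_{n+1}=P_\Omega(u_n-\tau_n\mathcal Av_n). \tag{1.1}$$

The choice $\tau_n=\lambda_n$ gives the extragradient method [17]. The subgradient extragradient method [9] projects onto a half-space in the second step, and Tseng's method [25] omits the second projection. The projection and contraction method [14, 24] computes a separate stepsize $\tau_n$ from $u_n$ and $v_n$. When $L$ is unknown, one reduces a trial stepsize $\sigma$ until

$$\lambda_n\|\mathcal Au_n-\mathcal Av_n\|\le\mu\|u_n-v_n\| \tag{1.2}$$

holds with a fixed $\mu\in(0,1)$; see [16].

Hieu, Muu and Quy [15] combined this line search, the half-space and the two stepsizes with a Tikhonov term $\alpha_n\mathcal F$, where $\mathcal F$ is strongly monotone. They proved strong convergence to the solution of a bilevel problem. They also observed fast convergence in experiments, but gave no rate. This raises two questions. How fast do the iterates of such adaptive methods approach optimality? Does regularization slow them down or speed them up?

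Averaged iterates are well understood; see [6] for the projection and contraction method and [21] for regularized extragradient methods. Monteiro and Svaiter [19] proved a residual bound $O(n^{-1/2})$ for the *best* iterate of the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [23]. This is a proximal method with a fixed relative error, and it contains all the unregularized schemes above.

For the *last* iterate, the order $n^{-1/2}$ is known for the exact proximal point method [5]. It is also known for the extragradient method with a constant stepsize below $1/L$ [7, 13], where it is sharp [12]. Shen and Kılınç-Karzan [22] obtain it for extragradient methods with specially designed adaptive stepsizes. We know of no last-iterate rate for the general HPE method, or for the projection and contraction method under (1.2).

The optimal order $1/n$ is attained, at the last iterate, by anchored schemes with tuned coefficients [8, 18, 28]. Related rates are known for viscosity iterations [20], Tikhonov flows [3] and fast diagonal methods [11]. The inexact Halpern iterations in [1, 10] require increasingly accurate resolvents, so they do not cover a fixed relative error.

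In this paper we prove the following results. The stepsizes are always bounded above and away from zero, as the line search guarantees. We write the relative tolerance of the HPE method as $\sqrt{1-\theta}$. For the basic line-search methods, $\theta=1-\mu^2$.

1. The last iterate of every HPE method has residual $O(n^{-\theta/2})$ (Theorem 1). For every $\theta\in(0,1)$ this order is attained in the class, already by linear operators (Theorem 3).

2. The concrete methods really lose the order $n^{-1/2}$. If $\sigma L>1$, there is a problem on $\ell^2$ for which $\limsup n^{1/2-c\mu^2}R(v_n)=\infty$, where $c>0$ is independent of $\mu$. For the over-relaxed projection and contraction method this happens even with some constant stepsizes below $1/L$ (Theorem 4).

3. Regularization accelerates every HPE method without any reduction of the tolerance (Theorem 2). For the method of [15] with $\alpha_n=(n+1)^{-p}$ and $0<p<1$, we obtain
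$$R(v_n)=O\big(n^{-p}+n^{-1+p(1-\theta)/2}\big).$$
A schedule of order $1/n$, which does not use $L$, gives the optimal order $1/n$ in root mean square. The second exponent above is again exact for the HPE class (Theorem 3).

Our main tool is a one-step inequality for a nonlinear $K$-functional. Such functionals come from interpolation theory and were attached to monotone operators by D. Brézis [4]. Moving the comparison point towards the current iterate is a device from the analysis of subgradient methods [29].

Section 2 collects the tools. Section 3 describes the methods and proves the upper bounds. Section 4 constructs the slow trajectories.

## 2 Preliminaries

Throughout, $\mathcal M$ denotes a maximal monotone operator on $\mathcal H$, and $(z,\zeta)\in\mathcal M$ means $\zeta\in\mathcal Mz$. For (VIP) we take $\mathcal M=\mathcal A+\mathcal N_\Omega$, so that $\mathcal M^{-1}(0)=VI(\mathcal A,\Omega)$. Complex Hilbert spaces are regarded as real ones.

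Parts (i) and (ii) of the next lemma are in [2]. Part (iii) is the Kirszbraun–Valentine theorem [26].

**Lemma 1.** (i) *If $C$ is closed and convex, $u^+=P_C(u-w)$ and $z\in C$, then*
$$\|u^+-z\|^2\le\|u-z\|^2-\|u-u^+\|^2-2\langle w,u^+-z\rangle .$$

(ii) *For $x\in\mathcal H$ and $\tau>0$ there is a unique $(z,\zeta)\in\mathcal M$ with $z+\tau\zeta=x$. The graph of $\mathcal M$ is sequentially closed in the weak–strong topology. Adding a monotone Lipschitz operator defined on $\mathcal H$ preserves maximality.*

(iii) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

**Lemma 2** ([27]). *Let $\Psi_n\ge0$ and $\Psi_{n+1}\le(1-a_n)\Psi_n+a_nb_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup b_n\le0$. Then $\Psi_n\to0$.*

We also use the elementary fact that the same recursion, with $b_n\le b$ for $n\ge n_0$, gives $\Psi_n\le\max\{\Psi_{n_0},b\}$ for $n\ge n_0$.

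**Definition 1.** Let $\theta\in(0,1]$ and $\tau>0$. A triple $(u,v,u^+)$ is a *$\theta$-step of length $\tau$ for $\mathcal M$* if

$$\|u^+-z\|^2\le\|u-z\|^2-\theta\|u-v\|^2-2\tau\langle\zeta,v-z\rangle\quad\text{for all }(z,\zeta)\in\mathcal M. \tag{2.1}$$

This is the HPE step of [23] in another form. Indeed, put $g=(u-u^+)/\tau$ and
$$\varepsilon=\sup_{(z,\zeta)\in\mathcal M}\langle\zeta-g,v-z\rangle .$$
Then $\varepsilon\ge0$ by maximality, and $\varepsilon=0$ when $g\in\mathcal Mv$. The identity
$$\|u-z\|^2-\|u^+-z\|^2=\|u-v\|^2-\|u^+-v\|^2+2\tau\langle g,v-z\rangle$$
shows that (2.1) is equivalent to the relative error criterion

$$\|v-u^+\|^2+2\tau\varepsilon\le(1-\theta)\|u-v\|^2. \tag{2.2}$$

In particular $\tau\|g\|\le2\|u-v\|$ and $2\tau\varepsilon\le\|u-v\|^2$. Hence $\|u-v\|$ controls both residuals used in [19].

Completing a square, we can also write (2.1) as

$$\|u^+-z\|^2\le\|u-z-\tau\zeta\|^2-\tau^2\|\zeta\|^2+2\tau\langle\zeta,u-v\rangle-\theta\|u-v\|^2. \tag{2.3}$$

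Maximizing the right-hand side over $u-v$ gives

$$\|u^+-z\|^2\le\|u-z-\tau\zeta\|^2+\Big(\frac1\theta-1\Big)\tau^2\|\zeta\|^2. \tag{2.4}$$

## 3 Rates for multi-parameter projection methods

From now on $\mathcal F:\mathcal H\to\mathcal H$ is strongly monotone with modulus $\gamma>0$ and Lipschitz with constant $k$. The regularization parameters satisfy $\alpha_n\ge0$.

**Algorithm 1.**

**Initialization:** Choose $u_0\in\mathcal H$, $\sigma>0$, $l,\mu\in(0,1)$, $r\in(0,2)$, $\beta\in(0,\infty]$, and one of the rules (E) and (PC) below.

**Iterative steps:**

1. Put $c_n=\alpha_n\mathcal Fu_n$ and
$$v_n=P_\Omega\big(u_n-\lambda_n(\mathcal Au_n+c_n)\big),$$
where $\lambda_n$ is the first of $\sigma,\sigma l,\sigma l^2,\dots$ for which (1.2) holds.

2. Put $d_n=u_n-v_n-\lambda_n(\mathcal Au_n-\mathcal Av_n)$ and $\rho_n=\langle u_n-v_n,d_n\rangle/\|d_n\|^2$, with $\rho_n=1$ if $d_n=0$. Set $\tau_n=\kappa_n\lambda_n$, where
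$$\text{(E)}\quad\kappa_n=1,\qquad\qquad\text{(PC)}\quad\kappa_n=r\min\{\beta,\rho_n\}.$$

3. Let $C_n$ be either $\Omega$ or the set
$$T_n=\{w:\langle u_n-\lambda_n(\mathcal Au_n+c_n)-v_n,w-v_n\rangle\le0\}.$$
Compute
$$u_{n+1}=P_{C_n}\big(u_n-\tau_n(\mathcal Av_n+c_n)\big)\qquad\text{or}\qquad u_{n+1}=u_n-\kappa_nd_n .$$

Rule (PC) with $\beta<\infty$ and projection onto $T_n$ is the method of [15]. (If $d_n=0$, then $u_{n+1}=u_n$ for every value of $\kappa_n$.) For $\alpha_n=0$, rule (E) gives the extragradient, subgradient extragradient and Tseng methods, and rule (PC) with $\beta=\infty$ gives the projection and contraction methods. A constant stepsize $\sigma<1/L$ corresponds to $\mu=\sigma L$.

The computation in the next lemma is standard; compare [6, 15].

**Lemma 3.** *Put*
$$\theta=1-\mu^2\ \text{ for (E)},\qquad\theta=r\min\{1,2-r\}\min\{1,\beta\}(1-\mu^2)\ \text{ for (PC)}. \tag{3.1}$$
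*Then $(u_n,v_n,u_{n+1})$ is a $\theta$-step of length $\tau_n$ for the operator $z\mapsto\mathcal Mz+c_n$. The numbers $\lambda_n$ and $\tau_n$ have positive lower and upper bounds that depend only on $L,\sigma,l,\mu,r,\beta$. Moreover, $w_n=d_n/\lambda_n-c_n$ belongs to $\mathcal Mv_n$, and*
$$R(v_n)\le\|w_n\|\le\frac{2}{\lambda_n}\|u_n-v_n\|+\alpha_n\|\mathcal Fu_n\|. \tag{3.2}$$

*Proof.* We omit the index $n$ and put $h=u-v$. The test (1.2) says that $\|h-d\|\le\mu\|h\|$. It holds for $\lambda\le\mu/L$, so $\min\{\sigma,\mu l/L\}\le\lambda\le\sigma$. The definition of $v$ gives
$$d-\lambda(\mathcal Av+c)=u-\lambda(\mathcal Au+c)-v\in\mathcal N_\Omega(v).$$
This proves $w\in\mathcal Mv$, the estimate (3.2), and the inclusion $\Omega\subset T$.

Put $\Gamma(t)=2t\langle h,d\rangle-t^2\|d\|^2$. We claim that, for $(z,\zeta)\in\mathcal M$,
$$\|u^+-z\|^2\le\|u-z\|^2-\Gamma(\kappa)-2\tau\langle\zeta+c,v-z\rangle. \tag{3.3}$$
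If $u^+=u-\kappa d$, equality holds with $w$ in place of $\zeta$, and monotonicity of $\mathcal M$ gives (3.3). In the other case $u^+\in T$, so
$$\lambda\langle\mathcal Av+c,u^+-v\rangle\ge\langle d,u^+-v\rangle.$$
Also $\langle\mathcal Av,v-z\rangle\ge\langle\mathcal Az,v-z\rangle\ge\langle\zeta,v-z\rangle$. Lemma 1(i) therefore yields
$$\|u^+-z\|^2\le\|u-z\|^2-\|u-u^+\|^2-2\kappa\langle d,u^+-u\rangle-2\kappa\langle d,h\rangle-2\tau\langle\zeta+c,v-z\rangle.$$
The second and third terms on the right add up to at most $\kappa^2\|d\|^2$. This proves (3.3).

We have $\Gamma(1)=\|h\|^2-\|h-d\|^2\ge(1-\mu^2)\|h\|^2$, which settles rule (E). It also gives $\rho\ge1/2$, while $\|d\|\ge(1-\mu)\|h\|$ gives $\rho\le1/(1-\mu)$. The bounds on $\tau$ follow.

For rule (PC), the number $\beta'=\min\{\beta,\rho\}$ maximizes the concave function $\Gamma$ on $[0,\beta]$. Hence $\Gamma(\beta')\ge\min\{1,\beta\}\Gamma(1)$. Finally,
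$$\Gamma(r\beta')=r\Big(1+(1-r)\frac{\beta'}{2\rho-\beta'}\Big)\Gamma(\beta')\ge r\min\{1,2-r\}\,\Gamma(\beta').\qquad\square$$

The residuals of these methods need not decrease. We follow instead the family of functionals
$$K(u,s)=\inf_{(y,\eta)\in\mathcal M}\big\{\|u-y\|^2+s\|\eta\|^2\big\},\qquad s>0.$$

**Lemma 4.** *Let $(u,v,u^+)$ be a $\theta$-step of length $\tau$ for $\mathcal M$.*

(i) *If $s\ge\tau^2/\theta$, then $\|u-v\|^2\le\frac6\theta K(u,s)$.*

(ii) *If $s>0$ and $S=s+\tau^2/\theta$, then*
$$K(u^+,s)\le\Big(1-\frac{\tau^2}{S}\Big)K(u,S).$$

*Proof.* (i) For every $(z,\zeta)\in\mathcal M$, inequality (2.3) and Young's inequality give
$$\frac\theta2\|u-v\|^2\le2\|u-z\|^2+\Big(1+\frac2\theta\Big)\tau^2\|\zeta\|^2\le3\big(\|u-z\|^2+s\|\zeta\|^2\big).$$

(ii) Fix $(y,\eta)\in\mathcal M$. Put $t=\tau^2/S\in(0,1)$ and $w=t(u-y)$. By Lemma 1(ii), there is $(z,\zeta)\in\mathcal M$ with $z+\tau\zeta=y+w$. Since $z-y=w-\tau\zeta$, expansion and monotonicity give
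$$\tau^2\|\eta\|^2+\|w\|^2-\tau^2\|\zeta\|^2=\|\tau\eta+w-\tau\zeta\|^2+2\tau\langle\zeta-\eta,z-y\rangle\ge0.$$
Dividing by $t$, we get $S\|\zeta\|^2\le S\|\eta\|^2+t\|u-y\|^2$. Now (2.4) yields
$$
\begin{aligned}
\|u^+-z\|^2+s\|\zeta\|^2&\le(1-t)^2\|u-y\|^2+(1-t)S\|\zeta\|^2\\
&\le(1-t)\big(\|u-y\|^2+S\|\eta\|^2\big).
\end{aligned}
$$
Take the infimum over $(y,\eta)$. $\square$

We first treat the case without regularization.

**Theorem 1.** *Suppose that $\mathcal M^{-1}(0)\ne\emptyset$. Let $(u_n,v_n,u_{n+1})$, $0\le n\le N$, be $\theta$-steps for $\mathcal M$ of lengths $\tau_n\le\overline\tau$. Then*
$$\|u_N-v_N\|^2\le\frac6\theta\left(\frac{2\overline\tau^2}{2\overline\tau^2+\sum_{n<N}\tau_n^2}\right)^{\theta}\operatorname{dist}^2\big(u_0,\mathcal M^{-1}(0)\big).$$

*Proof.* For $0\le n\le N$, define
$$s_n=\frac1\theta\Big(\overline\tau^2+\sum_{i=n}^{N-1}\tau_i^2\Big),\qquad B_n=\theta s_n+\overline\tau^2. \tag{3.4}$$
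Then $B_i=B_{i+1}+\tau_i^2$ and $\theta s_i\le B_{i+1}$. Hence
$$\frac{\tau_i^2}{s_i}\ge\frac{\theta\tau_i^2}{B_{i+1}}\ge\theta\log\frac{B_i}{B_{i+1}},$$
and consequently
$$\prod_{i=n}^{N-1}\Big(1-\frac{\tau_i^2}{s_i}\Big)\le\Big(\frac{B_N}{B_n}\Big)^\theta=\left(\frac{2\overline\tau^2}{2\overline\tau^2+\sum_{i=n}^{N-1}\tau_i^2}\right)^{\theta}. \tag{3.5}$$
By Lemma 4(ii), $K(u_{i+1},s_{i+1})\le(1-\tau_i^2/s_i)K(u_i,s_i)$. Also $K(u_0,s_0)\le\operatorname{dist}^2(u_0,\mathcal M^{-1}(0))$. Apply (3.5) with $n=0$, and then Lemma 4(i) at the index $N$. $\square$

Lemma 3 now gives the following consequence.

**Corollary 1.** *For Algorithm 1 with $\alpha_n=0$ and $\theta$ as in (3.1),*
$$R(v_N)\le C\operatorname{dist}\big(u_0,VI(\mathcal A,\Omega)\big)\,N^{-\theta/2},\qquad N\ge1,$$
*where $C$ depends only on $L,\sigma,l,\mu,r,\beta$.*

We turn to regularization. Let $\alpha_n=a\,t_n^{-p}$, with one of the following choices.

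- **(S1)** $t_n=n+1$, $\ 0<p<1$, $\ a>0$.
- **(S2)** $t_n=1+\sum_{i<n}\tau_i$, $\ p=1$, $\ a>1/\gamma$.

Schedule (S1) contains the one used in [15]. Schedule (S2) violates the condition $(\alpha_n-\alpha_{n-1})\alpha_n^{-2}\to0$ imposed there.

The proof in [15] compares $u_n$ with the solution of the $n$th regularized problem. We compare it with an exact proximal trajectory that uses the same stepsizes. This is what allows the relative errors to be absorbed.

**Theorem 2.** *Let $u^*\in\mathcal M^{-1}(0)$ and $D=\|u_0-u^*\|+\|\mathcal Fu^*\|/\gamma$, and assume* (S1) *or* (S2). *Suppose that, for every $n$, the triple $(u_n,v_n,u_{n+1})$ is a $\theta$-step for $z\mapsto\mathcal Mz+\alpha_n\mathcal Fu_n$, of length $\tau_n\in[\underline\tau,\overline\tau]\subset(0,\infty)$. Then $\|u_n-u^*\|\le CD$ for all $n$, and for all $N\ge1$,*
$$\Big(\frac1N\sum_{n=N}^{2N-1}\|u_n-v_n\|^2\Big)^{1/2}\le\frac{CD}{N}, \tag{3.6}$$
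$$\|u_N-v_N\|\le CD\,N^{-1+p(1-\theta)/2}. \tag{3.7}$$
*The constant $C$ depends only on $\theta,\underline\tau,\overline\tau,\gamma,k,a,p$. Moreover, $u_n$ converges strongly to the unique point $u^\dagger\in VI(\mathcal F,\mathcal M^{-1}(0))$.*

*Proof.* The letter $C$ denotes constants with the stated dependence. Put
$$\mathcal M_n=\mathcal M+\alpha_n\mathcal F,\qquad h_n=u_n-v_n,\qquad q_n=\gamma\tau_n\alpha_n,$$
$$\delta_n=\alpha_n-\alpha_{n+1},\qquad\theta_n=\theta-2(k/\gamma)^2q_n.$$
For $n\ge1$, the numbers $t_n/n$ and $n^pq_n$ lie in $[1/C,C]$, and $0\le\delta_n\le Cn^{-1-p}$. There are $\nu\in(0,1)$ and $n_0\ge1$, depending only on the listed parameters, such that
$$q_n\le\frac13,\qquad\theta_n\ge\frac\theta2,\qquad\frac{t_{n+1}}{t_n}\le\Big(\frac{t_{n+1}}{t_n}\Big)^{2-p}\le1+\nu q_n\qquad(n\ge n_0). \tag{3.8}$$
Under (S1), take $\nu=1/2$ and use $nq_n\to\infty$. Under (S2), the last relation is an equality with $\nu=1/(a\gamma)$.

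*Step 1: passage to $\mathcal M_n$.* Let $(z,\zeta)\in\mathcal M_n$. We may use (2.1) with the pair $(z,\zeta+\alpha_n(\mathcal Fu_n-\mathcal Fz))$. The additional term satisfies
$$
\begin{aligned}
-2\tau_n\alpha_n\langle\mathcal Fu_n-\mathcal Fz,v_n-z\rangle&\le-2q_n\|u_n-z\|^2+2q_n\tfrac k\gamma\|u_n-z\|\|h_n\|\\
&\le-\tfrac32q_n\|u_n-z\|^2+(\theta-\theta_n)\|h_n\|^2.
\end{aligned}
$$
Therefore
$$\|u_{n+1}-z\|^2\le\big(1-\tfrac32q_n\big)\|u_n-z\|^2-\theta_n\|h_n\|^2-2\tau_n\langle\zeta,v_n-z\rangle. \tag{3.9}$$
In particular, for $n\ge n_0$ the $n$th step is a $\theta_n$-step for $\mathcal M_n$.

*Step 2: the exact trajectory.* Put $y_0=u_0$, and define $(y_{n+1},\zeta_{n+1})\in\mathcal M_n$ by
$$y_{n+1}+\tau_n\zeta_{n+1}=y_n.$$
Strong monotonicity of $\mathcal M_n$ gives
$$(1+q_n)\|y_{n+1}-z\|\le\|y_n-z-\tau_n\zeta\|\qquad\text{for }(z,\zeta)\in\mathcal M_n. \tag{3.10}$$
With $(z,\zeta)=(u^*,\alpha_n\mathcal Fu^*)$, induction yields $\|y_n-u^*\|\le D$. Hence $\|\mathcal Fy_n\|\le2kD$.

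For $n\ge1$, the vector $\eta_n=\zeta_n-\delta_{n-1}\mathcal Fy_n$ lies in $\mathcal M_ny_n$ and has norm at most $CD$. Applying (3.10) to $(y_n,\eta_n)$ gives $(1+q_n)\|\zeta_{n+1}\|\le\|\eta_n\|$. Thus, for $n\ge n_0$,
$$t_{n+1}\|\eta_{n+1}\|\le\frac{1+\nu q_n}{1+q_n}\,t_n\|\eta_n\|+2kD\,t_{n+1}\delta_n\le\Big(1-\frac{1-\nu}2q_n\Big)t_n\|\eta_n\|+CDq_n.$$
By the observation after Lemma 2,
$$\|\zeta_{n+1}\|\le\|\eta_n\|\le CD/n\qquad(n\ge1). \tag{3.11}$$

*Step 3: comparison.* Put $E_n=\|u_n-y_n\|^2$. Use (3.9) with $(y_{n+1},\zeta_{n+1})$ and complete the square as in (2.3):
$$E_{n+1}\le E_n-\tau_n^2\|\zeta_{n+1}\|^2+2\tau_n\langle\zeta_{n+1},h_n\rangle-\theta_n\|h_n\|^2-\tfrac32q_n\|u_n-y_{n+1}\|^2.$$
We also have $E_n\le\frac32\|u_n-y_{n+1}\|^2+3\tau_n^2\|\zeta_{n+1}\|^2$. Together with (3.8) and Young's inequality, this gives
$$E_{n+1}+\frac\theta4\|h_n\|^2\le(1-q_n)E_n+\frac{4\overline\tau^2}\theta\|\zeta_{n+1}\|^2\qquad(n\ge n_0). \tag{3.12}$$

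For the initial indices, (2.4) with the pair $(u^*,\alpha_n\mathcal Fu_n)$ gives $\|u_{n+1}-u^*\|\le C(\|u_n-u^*\|+D)$. So $E_n\le CD^2$ for $n\le n_0$. For $n\ge n_0$, relations (3.8), (3.11) and (3.12) imply
$$t_{n+1}^{2-p}E_{n+1}\le\big(1-(1-\nu)q_n\big)t_n^{2-p}E_n+CD^2q_n.$$
Consequently
$$E_n\le CD^2n^{p-2}\qquad(n\ge1). \tag{3.13}$$

It follows that $\|u_n-u^*\|$ and $\|\mathcal Fu_n\|$ are at most $CD$. By Lemma 4(i), so is $\|h_n\|$. It therefore suffices to prove (3.6) and (3.7) for $N\ge2n_0$. Summing (3.12) over $N\le n<2N$, and using (3.11) and (3.13), proves (3.6).

*Step 4: the last iterate.* Put
$$m=\lfloor N^p/2\rfloor,\qquad\vartheta=\min_{N-m\le n\le N}\theta_n.$$
Then $\vartheta\ge\theta/2$ and $0\le\theta-\vartheta\le CN^{-p}$, so $N^{\theta-\vartheta}\le C$. Define $s_n$ by (3.4) with $\vartheta$ in place of $\theta$. For $N-m\le n\le N$, estimate (3.5) gives
$$s_n\le C(N-n+1),\qquad\prod_{i=n}^{N-1}\Big(1-\frac{\tau_i^2}{s_i}\Big)\le C(N-n+1)^{-\theta}. \tag{3.14}$$

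Let $K_n$ be the functional associated with $\mathcal M_n$. If $(y,\eta)\in\mathcal M_n$, then $(y,\eta-\delta_n\mathcal Fy)\in\mathcal M_{n+1}$. Since $\|\mathcal Fy\|\le\|\mathcal Fu\|+k\|u-y\|$, the triangle inequality in $\mathcal H\times\mathcal H$ gives
$$K_{n+1}(u,s)^{1/2}\le(1+k\delta_n\sqrt s)\,K_n(u,s)^{1/2}+\delta_n\sqrt s\,\|\mathcal Fu\|.$$
Put $X_n=K_n(u_n,s_n)^{1/2}$. By Step 1 and Lemma 4(ii),
$$X_{n+1}\le\big(1+k\delta_n\sqrt{s_{n+1}}\big)\Big(1-\frac{\tau_n^2}{s_n}\Big)^{1/2}X_n+CD\,\delta_n\sqrt{s_{n+1}}$$
for $N-m\le n<N$. On this range $\delta_n\le CN^{-1-p}$, so $\sum\delta_n\sqrt{s_{n+1}}\le CN^{p/2-1}$. Hence the product of the first factors is bounded. Furthermore, by (3.11) and (3.13),
$$X_{N-m}^2\le E_{N-m}+s_{N-m}\|\eta_{N-m}\|^2\le CD^2N^{p-2}.$$
Iterating and using (3.14), we obtain
$$X_N\le CD\,(m+1)^{-\theta/2}N^{p/2-1}+CD\,N^{-1-p}\sum_{j=1}^{m}j^{(1-\theta)/2}\le CD\,N^{-1+p(1-\theta)/2}.$$
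Lemma 4(i) gives (3.7).

*Step 5: strong convergence.* The vectors $\eta_n-\alpha_n\mathcal Fy_n\in\mathcal My_n$ tend to zero. So every weak cluster point of $\{y_n\}$ is a zero of $\mathcal M$, and $\liminf\langle\mathcal Fu^\dagger,y_n-u^\dagger\rangle\ge0$. Strong monotonicity of $\mathcal M_n$ gives
$$(1+2q_n)\|y_{n+1}-u^\dagger\|^2\le\|y_n-u^\dagger\|^2-\frac{2q_n}{\gamma}\langle\mathcal Fu^\dagger,y_{n+1}-u^\dagger\rangle.$$
Since $\sum q_n=\infty$, Lemma 2 shows that $y_n\to u^\dagger$. By (3.13), $u_n\to u^\dagger$. $\square$

Combining Theorem 2 with Lemma 3, we obtain rates for the method of [15].

**Corollary 2.** *Run Algorithm 1 with* (S1) *or* (S2), *and let $\theta$ be given by (3.1). Then $u_n$ converges strongly to $u^\dagger\in VI(\mathcal F,VI(\mathcal A,\Omega))$, and for $N\ge1$,*
$$R(v_N)\le CD\big(N^{-p}+N^{-1+p(1-\theta)/2}\big),\qquad\Big(\frac1N\sum_{n=N}^{2N-1}\|w_n\|^2\Big)^{1/2}\le CD\,N^{-p}.$$
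*Here $D$ is as in Theorem 2, and $C$ depends only on $L,\gamma,k$ and the scalar parameters of the method. In particular, $R(v_N)=O(N^{-p})$ whenever $p\le2/(3-\theta)$, and hence whenever $p\le2/3$.*

*Remark 1.* Under (S2), the smallest of the computable bounds $\|w_n\|\ge R(v_n)$, $N\le n<2N$, is $O(1/N)$. Each iteration uses a bounded number of evaluations of $\mathcal A$. For $\mathcal Fu=u-u_0$ we have $D=2\|u_0-u^*\|$. No deterministic first-order method has a better dimension-free order, even for affine $\mathcal A$ and $\Omega=\mathcal H$ [28].

*Remark 2.* One of the settings tested in [15] is $r=\beta=1$, $\mu=1/2$, $p=0.9$. Then $\theta=3/4$, and Corollary 2 gives $R(v_n)=O(n^{-0.8875})$. Without regularization, Corollary 1 gives $O(n^{-3/8})$, and Theorem 4 below excludes $O(n^{-1/2})$ when $\sigma L>1$.

## 4 Worst-case illustrations

We first show that the exponents in Theorem 1 and in (3.7) cannot be improved for $\theta$-steps. The construction comes from the equality case of Lemma 4(ii).

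Fix $\theta\in(0,1)$, put $b=1-\theta$, and let $M\ge2$ be an integer. Let $\mathcal G_M$ be the complex $L^2$ space on $[1/M,1]$ with the measure
$$\xi^{b-2}(1+\xi)^{-b-2}\,d\xi.$$
The total mass is at most $M^\theta/\theta$, and the mass of $[1/2,1]$ is at least $1/16$. Write $\omega=\sqrt\xi$, and let $\mathcal S$ be multiplication by $i\omega$. This operator is skew and invertible, with norm at most one. For integers $m\ge2$, define
$$U_m=\frac{\theta+(m+1)\xi}{(1-i\omega)^m},\qquad V_m=\frac{\theta+m\xi-i\omega}{(1-i\omega)^m}.$$

**Lemma 5.** *For every $m\ge3$ the following hold.*

(i) $U_m-U_{m-1}=\mathcal SV_m$.

(ii) *Pointwise, $|U_m|\le3$, $|U_{m-1}|\le3$, $|U_m-V_m|\le\omega$ and $|V_m-U_{m-1}|\le2\omega$. On $[1/2,1]$ we have $|\mathcal SV_3|\ge|U_3-V_3|\ge1/3$.*

(iii) $\|V_m-U_{m-1}\|^2-b\|U_m-V_m\|^2\le M^{-b}$.

*Proof.* Direct computation gives (i) and
$$U_m-V_m=\frac{i\omega}{(1-i\omega)^{m-1}},\qquad V_m-U_{m-1}=\frac{i\omega(m\xi-b)}{(1-i\omega)^m}.$$
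The upper bounds in (ii) follow from $|1-i\omega|^j\ge1+j\xi/2$ for $j\ge2$. On $[1/2,1]$ we have $|U_3-V_3|=\omega/(1+\xi)\ge1/3$ and $|\theta+3\xi-i\omega|\ge|1-i\omega|$. This gives the lower bounds.

The left-hand side of (iii) is $\int_{1/M}^1\Phi(\xi)\,d\xi$, where
$$\Phi(\xi)=\xi^{b-1}(1+\xi)^{-m-b-2}\big[(m\xi-b)^2-b(1+\xi)\big].$$
Consider the probability density on $(0,\infty)$ proportional to $\xi^{b-1}(1+\xi)^{-m-b-2}$. By the beta integral, its first two moments are
$$\frac b{m+1}\qquad\text{and}\qquad\frac{b(b+1)}{m(m+1)}.$$
The mean of the square bracket is therefore $-b/(m+1)$, so $\int_0^\infty\Phi<0$. Moreover, $\Phi\ge0$ on $[1,\infty)$, and $\Phi\ge-b\xi^{b-1}$ everywhere. Hence
$$\int_{1/M}^1\Phi\le-\int_0^{1/M}\Phi\le M^{-b}.\qquad\square$$

**Theorem 3.** *Let $\theta\in(0,1)$.*

(i) *For every $N\ge2$ there are a Hilbert space, a skew linear operator $\mathcal M$ on it with $\|\mathcal M\|\le1$ and $\mathcal M^{-1}(0)=\{0\}$, and $\theta$-steps $(u_n,v_n,u_{n+1})$, $0\le n\le N$, of length one, such that $u_0\ne0$ and*
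$$\min\{\|u_N-v_N\|,\|\mathcal Mv_N\|\}\ge\frac{\sqrt{\theta(1-\theta)}}{36}\,N^{-\theta/2}\|u_0\|.$$

(ii) *Let $\alpha_n=a(n+1)^{-p}$ with $a>0$ and $0<p\le1$. There is $c>0$ with the following property. For every sufficiently large $N$ there are a Hilbert space, a monotone $1$-Lipschitz operator $\mathcal M$ with $\mathcal M0=0$, an operator $\mathcal Fu=u-u^g$, and $\theta$-steps of length one for $\mathcal M+\alpha_n\mathcal Fu_n$, $0\le n\le N$, such that $\|u_0\|+\|u^g\|\le4$ and*
$$\min\{\|u_N-v_N\|,\|\mathcal Mv_N\|\}\ge c\,N^{-1+p(1-\theta)/2}.$$

*Proof.* In both parts we verify (2.2) with $\varepsilon=0$. We add one coordinate on which the steps are exact, and it absorbs the excess in Lemma 5(iii).

(i) On $\mathcal G_N\times\mathbb C$, let $\mathcal M(w,x)=(\mathcal Sw,iN^{-1/2}x)$. Put $B^2=4N^\theta/b$ and
$$x_n=B(1+iN^{-1/2})^{-n},\qquad u_n=(U_{N+3-n},x_n),\qquad v_n=(V_{N+3-n},x_{n+1}).$$
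Then $u_n-u_{n+1}=\mathcal Mv_n$. For $0\le n\le N$,
$$b|x_n-x_{n+1}|^2=\frac{bB^2}N\Big(1+\frac1N\Big)^{-n-1}\ge\frac{bB^2}{4N}=N^{-b}.$$
So Lemma 5(iii) gives $\|v_n-u_{n+1}\|^2\le b\|u_n-v_n\|^2$. By Lemma 5(ii), both $\|u_N-v_N\|$ and $\|\mathcal Mv_N\|$ are at least $1/12$, while
$$\|u_0\|^2\le\frac{9N^\theta}\theta+\frac{4N^\theta}b\le\frac{9N^\theta}{\theta b}.$$

(ii) Here constants depend only on $\theta,a,p$. Put $M=\lfloor N^p\rfloor$ and
$$\chi_n=\max\Big\{0,1-\frac{N-n}M\Big\},\qquad0\le n\le N+1.$$
For $n\le N$ we have $\chi_n\le n/N$, and so $\alpha_n\chi_n\le a/M$. Writing $m=N+3-n$, define in $\mathcal G_M$
$$\tilde u_n=\chi_nU_m,\qquad\tilde v_n=\mathcal S^{-1}\big((1-\alpha_n)\tilde u_n-\tilde u_{n+1}\big).$$
Lemma 5(i) gives
$$\tilde v_n=\chi_nV_m-\mathcal S^{-1}\big(\alpha_n\chi_nU_m+(\chi_{n+1}-\chi_n)U_{m-1}\big).$$
Thus $\tilde v_n-\chi_nV_m$ and $\tilde u_{n+1}-\chi_nU_{m-1}$ are bounded pointwise by $C/(M\omega)$. Since $1/(M\omega)\le\omega$, Lemma 5(ii) yields
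$$|\tilde v_n-\tilde u_{n+1}|^2-b|\tilde u_n-\tilde v_n|^2\le\chi_n^2\big(|V_m-U_{m-1}|^2-b|U_m-V_m|^2\big)+\frac CM.$$
Integrating, we find a constant $C_1$ such that
$$\|\tilde v_n-\tilde u_{n+1}\|^2-b\|\tilde u_n-\tilde v_n\|^2\le C_1M^{-b}\qquad(0\le n\le N). \tag{4.1}$$
Also $\tilde u_0=0$ and $\chi_N=1$. Restricting to $[1/2,1]$, we see that $\|\tilde u_N-\tilde v_N\|$ and $\|\mathcal S\tilde v_N\|$ are at least $1/16$ for large $N$.

For the extra coordinate, put
$$x_n=2-\Big(\frac{n+1}{N+2}\Big)^p,\qquad0\le n\le N+1.$$
The differences $x_n-x_{n+1}$ are nonincreasing and at least $p/(N+2)$, and each is at most twice the next one. Let $\varphi:\mathbb R\to\mathbb R$ be constant on each side of $[0,x_1]$ and interpolate linearly the values
$$\varphi(0)=0,\qquad\varphi(x_{n+1})=x_n-x_{n+1}+a(N+2)^{-p}\quad(0\le n\le N).$$
Then $\varphi$ is nondecreasing, it is $1$-Lipschitz for large $N$, and
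$$x_n-x_{n+1}=\varphi(x_{n+1})+\alpha_n(x_n-2).$$

On $\mathcal G_M\times\mathbb R$, take $\mathcal M(w,x)=(\mathcal Sw,\varphi(x))$, $u^g=(0,2)$, and
$$u_n=(B\tilde u_n,x_n),\qquad v_n=(B\tilde v_n,x_{n+1}),\qquad B^2=\frac{bp^2M^b}{C_1(N+2)^2}.$$
Then $u_n-u_{n+1}=\mathcal Mv_n+\alpha_n\mathcal Fu_n$, and (4.1) gives (2.2). Both quantities in the statement are at least $B/16\ge cN^{-1+pb/2}$. $\square$

In Theorem 3 we were free to choose the errors. In Algorithm 1 they are determined by the operator. The next theorem shows that a fixed operator can generate harmful errors by itself.

**Theorem 4.** *Consider Algorithm 1 with $\Omega=\mathcal H=\ell^2$ and $\alpha_n=0$. Put $\kappa_*=1$ for rule* (E) *and $\kappa_*=r\min\{1,\beta\}$ for rule* (PC). *Suppose that*
$$\sigma L>1\qquad\text{or}\qquad\kappa_*(1+\sigma^2L^2)>2. \tag{4.2}$$
*Then there is $c>0$, depending only on $\sigma L$, $r$, $\beta$ and the rule, with the following property. For every $\mu\in(0,1)$ there are a monotone $L$-Lipschitz operator $\mathcal A$ with $\mathcal A0=0$ and a starting point $u_0$ such that $\lambda_n=\sigma$ for all $n$ and*
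$$\limsup_{n\to\infty}\,n^{1/2-c\mu^2}\|\mathcal Av_n\|=\infty.$$
*The same holds with $u_n$ in place of $v_n$.*

The operator will have two blocks. The first sustains a small oscillation that passes the line search. Through a weak nonlinear coupling, this oscillation feeds slowly rotating coordinates of the second block, one after another.

*Proof.* Replacing $\mathcal A$ by $\sigma\mathcal A$, we may assume that $\sigma=1$. When the trial stepsize is accepted, all variants of Algorithm 1 reduce to
$$v_n=u_n-\mathcal Au_n,\qquad d_n=\mathcal Av_n,\qquad u_{n+1}=u_n-\kappa_n\mathcal Av_n. \tag{4.3}$$
We construct the trajectory first and the operator afterwards.

*Step 1: the first block.* Let
$$Q(w)=1-\kappa_*w(1-w),\qquad U=\{w\in\mathbb C:\operatorname{Re}w>0,\ |w|<L\}.$$
We have $|Q(w)|<1$ for small real $w>0$. By (4.2), $|Q|>1$ somewhere in $U$. In the first case take $w\in(1,L)$. In the second, use continuity and
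$$|Q(iL)|^2=1+\kappa_*L^2\big(\kappa_*(1+L^2)-2\big)>1.$$
So the connected open set $Q(U)$ contains an arc of the unit circle. As $Q$ has only one critical value, there are a nondegenerate compact interval $\Delta$ and a continuous function $\psi:\Delta\to U$ with $Q(\psi(t))=e^{it}$.

Let $\mathcal H_1=L^2(\Delta;\mathbb C)$ with normalized Lebesgue measure, and put $\phi_j(t)=e^{ijt}$. There is $\delta>0$ such that
$$\operatorname{dist}(1-\psi,\mathbb R\phi_j)\ge\delta\ \ (j\in\mathbb Z),\qquad\operatorname{dist}\big(1-\psi,\mathbb R(1-\psi)\phi_j\big)\ge\delta\ \ (j\ne0). \tag{4.4}$$
Indeed, by the Riemann–Lebesgue lemma these distances tend to $\|1-\psi\|>0$ as $|j|\to\infty$. It remains to see that none is zero. For the second family this holds because $1-\psi\ne0$ almost everywhere. For the first, $1-\psi=s\phi_j$ would imply $1-\kappa_*s\phi_j+\kappa_*s^2\phi_{2j}=\phi_1$, contrary to the linear independence of the exponentials.

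Choose $\eta\in(0,1]$ so small that $L_f=2\eta/\delta$ satisfies
$$L_f+\tfrac14L_f^2\le\min_\Delta\operatorname{Re}\psi,\qquad\|\psi\|_\infty+L_f\le L. \tag{4.5}$$
Choose a compact interval $\Xi\subset(\kappa_*/2,2)$, containing $\kappa_*$ in its interior, on which $|1/\kappa-1/\kappa_*|\le\eta/8$.

Let $\hat\kappa(h,g)$ be the value of $\kappa_n$ that the chosen rule produces when $u_n-v_n=h$ and $d_n=g$. Since $|\langle h,g\rangle/\|g\|^2-1|\le\|h-g\|/\|g\|$, there is $c_1\in(0,1/(L^2+2))$ such that
$$h\ne0,\quad\|h-g\|\le(L^2+2)c_1\|h\|\quad\Longrightarrow\quad\hat\kappa(h,g)\in\Xi. \tag{4.6}$$
None of these choices depends on $\mu$. Put $\varepsilon=c_1\mu$.

*Step 2: the second block.* Put $\omega_j=2^{-j/2}$, and choose $j_0\ge1$ such that
$$\omega_*:=\omega_{j_0}\le\min\{\eta\kappa_*/64,\ \varepsilon/3,\ \|\psi\|_\infty/2\}.$$
In particular $\omega_*\le1/32$. Let $\mathcal H_2$ be the space of square-summable complex sequences $x=(x^j)_{j\ge j_0}$. Let $W$ and $\Lambda$ be the diagonal operators with entries $\omega_j$ and $\Lambda_j=\omega_j^2+i\omega_j$. Then $\|\Lambda\|\le2\omega_*$ and $\langle\Lambda x,x\rangle=\|Wx\|^2$. The space $\mathcal H_1\times\mathcal H_2$ is isometric to $\ell^2$.

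For $j_0\le j<J$, define the time window
$$I_{J,j}=\{n:\ 2^j\le2^{J+1}-n<2^{j+1}\}.$$
These windows are pairwise disjoint, and $I_{J,j}$ has $2^j$ elements.

*Step 3: the trajectory.* Start from $x_0^j=1/j$. Suppose that $x_n$ is known and has no zero coordinate. Put
$$G_n=\|\Lambda x_n\|,\qquad y_n=\varepsilon G_n\phi_n,\qquad z_n=(1-\psi)y_n,$$
$$u_n=(y_n,x_n),\qquad h_n=(\psi y_n,\Lambda x_n),\qquad v_n=u_n-h_n=(z_n,x_n-\Lambda x_n).$$
If $n\in I_{J,j}$, let $f_n''\in\mathcal H_2$ have the single nonzero coordinate $-\frac12\eta\varepsilon G_n\,x_n^j/|x_n^j|$, in position $j$. If $n$ lies in no window, put $f_n''=0$.

For $\kappa\in\Xi$, define
$$g''=\Lambda(x_n-\Lambda x_n)+Wf_n'',\qquad x_{n+1}=x_n-\kappa g''.$$
This determines $G_{n+1}$ and $y_{n+1}$. Then define
$$g'=\frac{y_n-y_{n+1}}\kappa,\qquad f_n'=g'-\psi z_n,\qquad g_n=(g',g'').$$
All these objects depend continuously on $\kappa$.

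We have $\|g''-\Lambda x_n\|\le3\omega_*G_n$, and hence $|G_{n+1}-G_n|\le8\omega_*G_n$. The relation $Q(\psi)=\phi_1$ gives $\psi z_n=\varepsilon G_n(\phi_n-\phi_{n+1})/\kappa_*$. Therefore
$$\|f_n'\|\le\varepsilon G_n\Big(2\Big|\frac1\kappa-\frac1{\kappa_*}\Big|+\frac{8\omega_*}\kappa\Big)\le\tfrac12\eta\varepsilon G_n.$$
Since $\|h_n\|\ge G_n$, it follows that
$$\|h_n-g_n\|\le\|\psi^2y_n\|+\|f_n'\|+3\omega_*G_n\le(L^2+2)c_1\mu\|h_n\|\le\mu\|h_n\|. \tag{4.7}$$

By (4.6), the continuous map $\kappa\mapsto\hat\kappa(h_n,g_n)$ sends $\Xi$ into itself. Let $\kappa_n$ be a fixed point, and use this value in all the definitions above. Then
$$u_{n+1}=u_n-\hat\kappa(h_n,g_n)\,g_n.$$

Note that $\operatorname{Re}[\Lambda_j(1-\Lambda_j)]=2\omega_j^2-\omega_j^4$. Taking the component of $x_{n+1}^j$ in the direction of $x_n^j$, we obtain
$$|x_{n+1}^j|\ge(1-4\omega_j^2)|x_n^j|+\tfrac14\kappa_*\eta\varepsilon\,\omega_jG_n\,\mathbf 1\{n\in I_{J,j}\text{ for some }J\}. \tag{4.8}$$
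In particular no coordinate vanishes, and the construction continues for all $n$.

*Step 4: the operator.* Define $f=(f',f'')$, with values in $\mathcal H_1\times\mathcal H_2$, by
$$f(0)=f(y_n)=0,\qquad f(z_n)=(f_n',f_n'')\qquad(n\ge0).$$
By (4.4), the point $z_n$ is at distance at least $\delta\varepsilon G_n$ from $0$, from every $y_m$, and from every $z_m$ with $m\ne n$. Also $\|f(z_n)\|\le\eta\varepsilon G_n$. So $f$ is well defined and $L_f$-Lipschitz on these points. Extend it to $\mathcal H_1$ by Lemma 1(iii), and put
$$\mathcal A(y,x)=\big(\psi y+f'(y),\ \Lambda x+Wf''(y)\big).$$
Then $\mathcal A0=0$, and $\mathcal A$ is $L$-Lipschitz by (4.5). If $u-\bar u=(y,x)$, then
$$\langle\mathcal Au-\mathcal A\bar u,u-\bar u\rangle\ge\big(\min_\Delta\operatorname{Re}\psi-L_f\big)\|y\|^2+\|Wx\|^2-L_f\|y\|\|Wx\|\ge0,$$
again by (4.5). Thus $\mathcal A$ is monotone.

By construction, $\mathcal Au_n=h_n$ and $\mathcal Av_n=g_n$. By (4.7), the trial stepsize is always accepted. Hence our sequences satisfy (4.3) and are the iterates of Algorithm 1.

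*Step 5: growth of the residual.* Fix $J>j_0$ and put $N=2^{J+1}$. For every $j\ge j_0$,
$$(1-4\omega_j^2)^{2^{j+1}}\ge e^{-16}. \tag{4.9}$$
Put
$$c_2=\big(e^{-16}\kappa_*\eta c_1/4\big)^2,\qquad Y_j=(1+c_2\mu^2)^{J-j}\,e^{-32}\,2^{-J}J^{-2}.$$
We prove by downward induction on $j\in\{j_0,\dots,J\}$ that
$$\sum_{m=j}^J\omega_m^2|x_n^m|^2\ge Y_j\qquad\text{whenever }0\le N-n<2^j. \tag{4.10}$$

For $j=J$, this follows from $x_0^J=1/J$, (4.8) and (4.9). Suppose that (4.10) holds for $j+1$. Then $G_n^2\ge Y_{j+1}$ throughout $I_{J,j}$. By (4.8), coordinate $j$ receives $2^j=\omega_j^{-2}$ increments during this window. By (4.9), each of them retains at least the fraction $e^{-16}$ of its size up to time $N$. Consequently, for $0\le N-n<2^j$,
$$\omega_j|x_n^j|\ge\tfrac14e^{-16}\kappa_*\eta\varepsilon\sqrt{Y_{j+1}}=\mu\sqrt{c_2Y_{j+1}}.$$
Adding the square of this estimate to (4.10) for $j+1$ completes the induction.

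Take $j=j_0$ and $n=N$, and use $1+t\ge2^t$ for $t\in[0,1]$. We get
$$\|\mathcal Au_N\|\ge G_N\ge c_3\,\frac{N^{-1/2+c_2\mu^2/2}}{\log N},$$
with $c_3>0$ independent of $J$. Finally, $\|\mathcal Av_N\|\ge(1-\mu)\|\mathcal Au_N\|$ by (4.7). The theorem follows with $c=c_2/4$. $\square$

*Remark 3.* Fix $\sigma L>1$, and use rule (E), or rule (PC) with $r=1$ and $\beta\ge1$. By Corollary 1 and Theorem 4, the best last-iterate exponent valid for all problems lies between $\frac12-\frac12\mu^2$ and $\frac12-c\mu^2$. So the loss in the exponent is of exact order $\mu^2$.

*Remark 4.* The second alternative in (4.2) needs no line search. The classical projection and contraction method with a constant stepsize $\lambda<1/L$ and relaxation factor $r$ loses the order $n^{-1/2}$ as soon as $r(1+\lambda^2L^2)>2$. An example is $r=1.8$ and $\lambda=1/(2L)$. With the same stepsize, the extragradient method keeps that order [7, 13].

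## 5 Conclusions

For proximal steps with relative tolerance $\sqrt{1-\theta}$ and lengths bounded above and away from zero, the worst-case last-iterate residual has order $n^{-\theta/2}$. This gives last-iterate rates for the standard line-search projection methods. Under condition (4.2), these methods can miss the order $n^{-1/2}$ by a power of $n$ on $\ell^2$.

The Tikhonov term of [15], introduced there to obtain strong convergence, also accelerates the method. For $1/2<p<1$ it makes the last iterate faster than $n^{-1/2}$, and with schedule (S2) it gives the optimal order $1/n$ in root mean square.

The last-iterate exponents in Theorems 1 and 2 are exact for the HPE class. We have not determined the exact exponent of any individual variant of Algorithm 1, and the constant $c$ in Theorem 4 is very small. We also do not know whether the projection and contraction method keeps the order $n^{-1/2}$ when (4.2) fails.
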